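\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{observation}[problem]{Observation}
\newtheorem{remark}[problem]{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}[problem]{Theorem}
\newtheorem{lemma}[problem]{Lemma}
\newtheorem{corollary}[problem]{Corollary}
\newcommand{\Rob}{Robust Min-$q$-MSMC}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\td}{\tilde d}
\newcommand{\eps}{\varepsilon}

\title{The Approximability of Robust Multicovers\\ with Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Robust Min-$q$-Multiset Multicover, suppliers of capacity $q$ are placed at
locations so that the clients of $m$ regions can be served in every scenario of
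a budgeted uncertainty set. Krumke, Schmidt and Streicher proved this problem
strongly NP-hard for every fixed $q$.

We show that its approximability is governed by Minimum $k$-Union. An
$\alpha(m)$-approximation for Minimum $k$-Union with $m$ sets gives a randomized
$O(\alpha(m)\log^2 m)$-approximation for the robust problem. Conversely, an
$\alpha(m)$-approximation for the robust problem determines the optimal value of
Minimum $k$-Union up to a factor $O(\alpha(m))$.

We obtain the ratio $O(m^{1/4+\eps})$ and show that the exponent $1/4$ is optimal
under the Hypergraph Dense versus Random conjecture. Under the Almost-Exponential
Time Hypothesis we rule out the ratio $2^{(\log m)^{1-\eps}}$, even if all demands
are zero or one and every region is adjacent to only two locations.
\end{abstract}

\section{Introduction}

Many covering problems are hard to solve exactly but can be approximated within
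a logarithmic factor. The standard example is \emph{Set Cover} on $m$ elements.
The greedy algorithm achieves the ratio $1+\ln m$, and the ratio $(1-\eps)\ln m$
is NP-hard to achieve~\cite{DS}. Guarantees of this kind often persist when the
demand is uncertain and limited only by a budget. Two-stage robust \emph{Set
Cover} has polylogarithmic approximations~\cite{FJMM,GNR}, and so does robust
metric facility location with soft capacities~\cite{EGS}.

Krumke, Schmidt and Streicher~\cite{KSS} introduced \emph{Robust
Min-$q$-Multiset Multicover} (\Rob) as a model for stationing emergency doctors.
Suppliers are placed at locations, and each of them can serve $q$ clients from
adjacent regions. The demand of each of the $m$ regions lies in an interval, and
the total demand is at most $\Gamma$. Clients are assigned once the demand is
known, but no supplier can be added at that point. The main theorem of~\cite{KSS}
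says that minimizing the number of suppliers is strongly NP-hard for every
fixed~$q$. The problem and its variants are studied further in the theses of
Schmidt~\cite{Schmidt} and Streicher~\cite{Streicher}.

The exact complexity is by now understood. Chaplick, Gutowski and
Krawczyk~\cite{CGK} showed that \emph{Defensive Dominating Multiset} is
$\Sigma_2^p$-complete. This is a special case with $q=1$, and multiplying the
demand bounds and the budget by $q$ extends the result to every $q$. Much less is
known about approximation. The case $\Gamma=1$ contains \emph{Set Cover}, which
gives the lower bound $(1-\eps)\ln m$. For demands in $\{0,1\}$, one can serve
every region separately or put $\Gamma$ suppliers on each set of a greedy cover,
and the better of the two solutions has ratio $O(\sqrt{m\log m})$. We are not
aware of an earlier superlogarithmic lower bound, or of a ratio with exponent
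below $1/2$.

In this paper we relate \Rob\ in both directions to \emph{Minimum $k$-Union}
(M$k$U), where $k$ out of $m$ sets are to be chosen with smallest union. An
$\alpha(m)$-approximation for \Rob\ allows us to estimate the optimal value of
M$k$U within $O(\alpha(m))$ (Theorem~\ref{thm:transfer}). An
$\alpha(m)$-approximation for M$k$U gives a randomized
$O(\alpha(m)\log^2m)$-approximation for \Rob\ (Theorem~\ref{thm:alg}). Both
reductions are unconditional, and neither increases $m$. Together with the work
of Chlamt\'a\v{c}, Dinitz and Makarychev~\cite{CDM}, they yield the ratio
$O(m^{1/4+\eps})$ and, under a conjecture of these authors, exclude the ratio
$O(m^{1/4-\eps})$. Starting from a theorem of Manurangsi~\cite{Man}, we also
exclude the ratio $2^{(\log m)^{1-\eps}}$ under a worst-case hypothesis on 3SAT.
This holds for the gap version of the decision problem of~\cite{KSS}
(Theorem~\ref{thm:gap}), and for computing solutions when every region has two
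neighbors (Theorem~\ref{thm:two}).

These lower bounds need assumptions stronger than $\mathrm P\ne\mathrm{NP}$. By
Theorem~\ref{thm:alg}, proving them from NP-hardness alone would give almost the
same bounds for M$k$U, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

It is known that \emph{checking} a given placement is hard, because it amounts to
finding a set with a small neighborhood~\cite{KSS,EFP}. This does not make a cheap
placement hard to find, since an algorithm may protect one critical set by a few
additional suppliers. General reductions from separation to
optimization~\cite{GLS} do not apply either, as they need arbitrary costs while
all suppliers here cost the same. Our main device is to use hash functions as
locations. This allows us to simulate costs without adding regions.

Section~\ref{sec:def} contains the definitions and two probabilistic tools. The
lower bounds are proved in Section~\ref{sec:hard}, and the algorithm is given in
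Section~\ref{sec:alg}.

\section{Problem definition and basic properties}\label{sec:def}

We write $N(S)$ for the neighborhood of a vertex set $S$, put
$x(A)=\sum_{i\in A}x_i$, and let $\log$ denote the binary logarithm. The positive
integer $q$ is fixed. We use the set formulation of the problem, which is shown
in~\cite{KSS} to be equivalent to the description in the introduction.

\begin{problem}[\Rob]\mbox{}\\
\textbf{Instance:} A bipartite graph on locations $I$ and regions $J$ with no
isolated region, integers $0\le a_j\le b_j$ for $j\in J$, and an integer $\Gamma$
with $a(J)\le\Gamma\le b(J)$. All numbers are encoded in binary.\\
\textbf{Task:} Minimize $x(I)$ over all $x\in\Z_{\ge0}^I$ with
\[
 q\cdot x(N(S))\ \ge\ \td_S:=\min\{b(S),\,\Gamma-a(J\setminus S)\}
 \qquad\forall S\subseteq J.
\]
\end{problem}

Let $m=|J|$ and let $\OPT_q$ be the optimal value. A \emph{fractional cover} is a
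vector $x\in\R^I_{\ge0}$ with $x(N(S))\ge\td_S$ for all $S\subseteq J$, and a
\emph{cover} is an integral fractional cover. Its \emph{size} is $x(I)$. The
smallest size of a fractional cover is denoted by $\LP$. Taking $S=J$ shows
$\LP\ge\Gamma$. A \emph{unit instance} has $a_j=0$ and $b_j=1$ for all $j$, and
$\Gamma\ge1$. Approximation ratios $\alpha(m)$ are positive integers,
non-decreasing in $m$ and computable in polynomial time.

\begin{observation}\label{obs:basic}\mbox{}
\begin{itemize}
\item[(a)] A cover is feasible for every $q$. If $x$ is feasible for $q$, then
$qx$ is a cover. Hence $\OPT_q\le\OPT_1\le q\cdot\OPT_q$.
\item[(b)] Let $a_j=0$ and $b_j\ge1$ for all $j$. Then
$\td_S=\min\{b(S),\Gamma\}$, which equals $\Gamma$ as soon as $|S|\ge\Gamma$. So
only the constraints with $1\le|S|\le\Gamma$ are needed, and these have
$\td_S\ge|S|$.
\end{itemize}
\end{observation}

The first tool is randomized rounding~\cite{RT}. There are exponentially many
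constraints, but only few of them have a small right-hand side. Throughout, let
$\lambda=\lceil8\ln(5m)\rceil$.

\begin{lemma}\label{lem:round}
Let $a_j=0$ and $b_j\ge1$ for all $j$, and let $x\in\R_{\ge0}^I$. Round each
$\lambda x_i$ up or down independently to an integer $X_i$ with mean
$\lambda x_i$. With probability at least $1/4$, both of the following hold:
\begin{itemize}
\item[(i)] $X(I)\le2\lambda\,x(I)$;
\item[(ii)] every $S$ with $1\le|S|\le\Gamma$ and $x(N(S))\ge\td_S$ satisfies
$X(N(S))\ge\td_S$.
\end{itemize}
In particular, $\OPT_1\le2\lambda\cdot\LP$.
\end{lemma}

\begin{proof}
By Markov's inequality, (i) fails with probability at most $1/2$. For $S$ as in
(ii), $X(N(S))$ is a sum of independent $0/1$ variables, some of them constant,
with mean $\mu\ge\lambda\td_S\ge\lambda|S|$. Since $\td_S\le\mu/2$, the Chernoff
bound gives
\[
 \Pr[X(N(S))<\td_S]\le e^{-\mu/8}\le(5m)^{-|S|}.
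\]
So (ii) fails with probability at most $\sum_{s\ge1}m^s(5m)^{-s}=1/4$.
\end{proof}

The second tool is pairwise independent hashing, cf.~\cite{CW}.

\begin{observation}\label{obs:hash}
Let $V$ be a set of $n\ge1$ elements and let $p$ be a prime. Identify $V$ with a
subset of $\F_p^h$, where $h\ge1$ is minimal with $p^h\ge n$. Let $\Phi$ be the
set of all affine functions $\F_p^h\to\F_p$. Then $|\Phi|=p^{h+1}\le p^2n$. For
uniformly random $\varphi\in\Phi$, the values $\varphi(v)$, $v\in V$, are uniform
on $\F_p$ and pairwise independent.
\end{observation}

\section{Classification of the approximability}\label{sec:hard}

\subsection{A reduction that preserves the number of regions}

We first recall the problem from which we reduce.

\begin{problem}[Minimum $k$-Union (M$k$U)]\mbox{}\\
\textbf{Instance:} A set $V$ with $|V|=n$, subsets $A_1,\dots,A_m\subseteq V$,
not necessarily distinct, and an integer $1\le k\le m$.\\
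\textbf{Task:} Choose $S\subseteq\{1,\dots,m\}$ with $|S|=k$ that minimizes
$|\bigcup_{j\in S}A_j|$.
\end{problem}

Let $u^*$ be the optimal value. Given a prime $p$ and weights $\pi\in\R_{>0}^V$
with total $\Pi=\pi(V)$, we build a unit instance $\mathcal I(\pi)$. With $\Phi$
as in Observation~\ref{obs:hash}, put
\[
 H=\{v\in V:\pi_v>\Pi/p\},\qquad
 Z_\varphi=\{v\in V\setminus H:\varphi(v)=0\}\quad(\varphi\in\Phi).
\]
Note that $|H|<p$. The locations, the regions and the budget are
\[
 I=\{\varphi\in\Phi:\pi(Z_\varphi)\le5\Pi/p\},\qquad
 J=\{j:A_j\not\subseteq H\},\qquad \Gamma=k-(m-|J|).
\]
Location $\varphi$ is adjacent to region $j$ if $Z_\varphi\cap A_j\ne\emptyset$.
There are at most $m$ regions, $\Gamma\le|J|$, and exactly $k-\Gamma$ of the sets
$A_j$ lie inside $H$. The instance will only be solved when $\Gamma\ge1$. For
$S\subseteq J$ let $U(S)=\bigl(\bigcup_{j\in S}A_j\bigr)\setminus H$.

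\begin{lemma}\label{lem:expand}
Every $S\subseteq J$ satisfies
$|N(S)|/|\Phi|\ge\min\{|U(S)|/(2p),\,1/8\}$. In particular, no region is
isolated.
\end{lemma}

\begin{proof}
Choose $U\subseteq U(S)$ with $|U|=\min\{|U(S)|,\lceil p/4\rceil\}$, and let
$\varphi\in\Phi$ be uniformly random. Fix $v\in U$ and condition on
$\varphi(v)=0$. Then $Z_\varphi$ contains a further element of $U$ with
probability at most $(|U|-1)/p\le1/4$. The weight $\pi(Z_\varphi\setminus\{v\})$
has mean at most $\Pi/p$, so it exceeds $4\Pi/p$ with probability at most $1/4$.
Moreover, $\pi_v\le\Pi/p$. Therefore, without conditioning,
\[
 \Pr[\varphi\in I\text{ and }Z_\varphi\cap U=\{v\}]\ \ge\ \frac1{2p}.
\]
These events are disjoint for different $v\in U$, and each of them implies
$\varphi\in N(S)$.
\end{proof}

\begin{lemma}\label{lem:cheap}
If $u^*>2p$, then $\mathcal I(\pi)$ satisfies $\Gamma\ge1$ and $\LP\le9\Gamma$.
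\end{lemma}

\begin{proof}
If $\Gamma\le0$, then $k$ sets lie inside $H$ and $u^*<p$. Hence $\Gamma\ge1$.
Any $\Gamma$ regions, together with the $k-\Gamma$ sets inside $H$, form a
solution of M$k$U. Thus
\begin{equation}\label{eq:large}
 |U(S)|>p\qquad\text{for all }S\subseteq J\text{ with }|S|\ge\Gamma .
\end{equation}
Let $D\subseteq J$ be inclusion-wise maximal among the sets with $|D|<\Gamma$ and
$|U(D)|\le p|D|/(4\Gamma)$. The empty set has these properties, so $D$ exists.

Consider $S\subseteq J\setminus D$ with $1\le|S|\le\Gamma$, and suppose that
$|U(S)|\le p|S|/(4\Gamma)$. Then $|U(D\cup S)|\le p|D\cup S|/(4\Gamma)\le p/2$.
By~\eqref{eq:large} we get $|D\cup S|<\Gamma$, which contradicts the maximality
of $D$. Hence $|U(S)|>p|S|/(4\Gamma)$, and Lemma~\ref{lem:expand} gives
$|N(S)|/|\Phi|\ge|S|/(8\Gamma)$.

Give every location the value $8\Gamma/|\Phi|$. For each $j\in D$, add one unit
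at some neighbor of $j$. The resulting vector $x$ has size at most $9\Gamma$.
Every $S\subseteq J$ with $|S|\le\Gamma$ satisfies
$x(N(S))\ge|S\setminus D|+|S\cap D|=|S|$, so $x$ is a fractional cover.
\end{proof}

If a small union exists, a small fractional cover of $\mathcal I(\pi)$ has to
favor locations that meet it. We exploit this by iterative reweighting, a
technique used for hitting sets by Clarkson~\cite{Cla} and by Br\"onnimann and
Goodrich~\cite{BG}.

\begin{theorem}\label{thm:transfer}
Suppose that \Rob\ has a polynomial-time $\alpha(m)$-approximation. Then, for
every M$k$U instance with $m$ sets, one can compute in polynomial time an integer
$\ell$ with
\[
 \ell\ \le\ u^*\ \le\ 1440\,\alpha(m)\,\ell .
\]
If the approximation is available only for unit instances, the same holds with
$q\lambda\alpha(m)$ in place of $\alpha(m)$.
\end{theorem}

\begin{proof}
We first obtain, for every unit instance with at most $m$ regions, a fractional
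cover of size at most $\beta\cdot\LP$. In the first case, multiply all $b_j$ and
$\Gamma$ by $q|I|$. An integer vector $x$ is feasible for the new instance
exactly if $x/|I|$ is a fractional cover of the old one. Rounding up shows that
the new optimum is at most $|I|\cdot\LP+|I|\le2|I|\cdot\LP$. So we can take
$\beta=2\alpha(m)$. In the second case, Observation~\ref{obs:basic}(a) and
Lemma~\ref{lem:round} allow $\beta=2q\lambda\alpha(m)$.

If at least $k$ of the sets are empty, we output $0$. Otherwise $u^*\ge1$. For
each integer $\ell\ge1$ we describe a test that makes one of the two reports
\[
 \text{``}u^*\le720\beta\ell\text{''}\qquad\text{or}\qquad
 \text{``}u^*>\ell\text{''},
\]
and whose report is always true. The least $\ell$ with the first report is then
as required.

If $720\beta\ell\ge n$, we make the first report. Otherwise we choose a prime $p$
with $180\beta\ell\le p\le360\beta\ell$, set $\pi_v=1$ for all $v\in V$, and
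perform $R=36\beta\ell\lceil\log n\rceil$ rounds of the following steps.
\begin{enumerate}
\item Build $\mathcal I(\pi)$. If $\Gamma\le0$, stop with the first report.
\item Compute a fractional cover $x$ of size at most $\beta\cdot\LP$. If
$x(I)>9\beta\Gamma$, stop with the first report.
\item For each $v\in V$, multiply $\pi_v$ by $1+y_v$, where
\[
 y_v=\frac{1}{9\beta\Gamma}\sum_{\varphi\in I:\ v\in Z_\varphi}x_\varphi
 \ \in[0,1].
\]
\end{enumerate}
If all rounds are completed, we make the second report.

By Lemma~\ref{lem:cheap}, stopping implies $u^*\le2p\le720\beta\ell$. Now assume
that all rounds are completed. In each round the total weight grows by
\[
 \sum_{v\in V}\pi_vy_v
 =\frac1{9\beta\Gamma}\sum_{\varphi\in I}x_\varphi\,\pi(Z_\varphi)
 \le\frac{5\Pi}{p}\le\frac{\Pi}{36\beta\ell}.
\]
So the final total weight is at most $n\exp(R/(36\beta\ell))$.

Suppose that some $k$ sets have a union $T$ with $|T|\le\ell$. In any round, at
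most $k-\Gamma$ of them lie inside $H$. Hence there is a set $S$ of $\Gamma$
regions with $U(S)\subseteq T$. For every $\varphi\in N(S)$ the set $Z_\varphi$
meets $T$, so
\[
 y(T)\ \ge\ \frac{x(N(S))}{9\beta\Gamma}\ \ge\ \frac1{9\beta}.
\]
Since $1+y\ge e^{y/2}$ on $[0,1]$, the final weights satisfy
$\prod_{v\in T}\pi_v\ge\exp(R/(18\beta))$. One of them is therefore at least
$\exp(R/(18\beta\ell))$. Comparing with the total weight gives
$R\le36\beta\ell\ln n$, which contradicts the choice of $R$. Thus $u^*>\ell$.

Whenever rounds are performed, $\beta$, $\ell$ and $p$ are less than $n$. So $R$
and the sizes of the instances $\mathcal I(\pi)$ are polynomial in $n$ and $m$.
These instances do not contain the numbers $\pi_v$. Hence each round adds at most
a fixed polynomial number of bits to each weight, and the test runs in polynomial
time.
\end{proof}

\begin{remark}\label{rem:rand}
Theorem~\ref{thm:transfer} extends to randomized approximations with success
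probability $2/3$, at the cost of a factor $3$ and a small error probability. In
Step~2, run the algorithm $5t$ times. With probability $1-2^{-\Omega(t)}$, at
least $3t$ runs succeed. Then the $3t$ smallest outputs have size at most
$\beta\cdot\LP$, and at least $t$ of them are fractional covers. Their sum
divided by $t$ is a fractional cover of size at most $3\beta\cdot\LP$.
\end{remark}

The following assumption is implied by the Hypergraph Dense versus Random
conjecture \cite[Conjecture~1.5]{CDM}, taken with log-density $1$, planted
log-density $1-2\delta$ and $\lfloor\sqrt n\rfloor$ planted vertices.

\begin{assumption}\label{ass:dvr}
For all constants $r\ge3$ and $0<\delta<1/2$, no polynomial-time algorithm
distinguishes with high probability between the following $r$-uniform hypergraphs
on $n$ vertices.
\begin{itemize}
\item \emph{Random:} each $r$-set is a hyperedge independently with probability
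$n^{2-r}$.
\item \emph{Dense:} the hypergraph is arbitrary, except that some
$\lfloor\sqrt n\rfloor$ vertices induce average degree at least
$\lfloor\sqrt n\rfloor^{1-2\delta}$.
\end{itemize}
\end{assumption}

\begin{corollary}\label{cor:quarter}
Under Assumption~\ref{ass:dvr}, for every fixed $q$ and $\eps>0$, \Rob\ has no
polynomial-time $O(m^{1/4-\eps})$-approximation, even on unit instances.
\end{corollary}

\begin{proof}
Suppose that there is one, where we may take $\eps<1/4$ rational. Let
$\delta=\eps/2$, $r=\lceil3/\eps\rceil$, $t=\lfloor n^{1-\eps}\rfloor$ and
$k=2t$. Regard the $m$ hyperedges as an M$k$U instance. We answer ``dense'' if
$m>n^2$ and ``random'' if $m<k$. Otherwise we compute $\ell$ by
Theorem~\ref{thm:transfer} and answer ``dense'' exactly if $\ell\le\sqrt n$.

In the dense case, some $\lfloor\sqrt n\rfloor$ vertices span
$\Omega(n^{1-\eps/2})$ hyperedges, which is at least $k$ for large $n$. So
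$u^*\le\sqrt n$ and the answer is correct.

In the random case, $m$ is binomial with mean at most $n^2/6$, so $m\le n^2$ with
high probability. The probability that some $t$ vertices span at least $k$
hyperedges is at most
\[
 n^t\,(t^rn^{2-r})^k\ \le\ n^{t-k}=n^{-t}.
\]
Hence, with high probability, either $m<k$ or $u^*>t$. In the latter case
\[
 \ell\ \ge\ t/O(n^{1/2-2\eps}\log n)=\Omega(n^{1/2+\eps}/\log n),
\]
which exceeds $\sqrt n$ for large $n$. This contradicts Assumption~\ref{ass:dvr}.
\end{proof}

By Remark~\ref{rem:rand}, the corollary includes randomized algorithms if the
assumption does.

\subsection{Lower bounds under a worst-case hypothesis}

The \emph{Almost-Exponential Time Hypothesis} (Almost-ETH) states that, for every
$\gamma>0$, 3SAT on $n$ variables cannot be decided in time
$O(2^{n^{1-\gamma}})$. It was proposed in the revised version of~\cite{Man}, and
it is not affected by the refutation of the Exponential Time Hypothesis reported
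there.

\begin{theorem}[{Manurangsi~\cite[Theorem~1]{Man}}]\label{thm:man}
Assume Almost-ETH and let $0<\delta<1$. No polynomial-time algorithm can, given
an $n$-vertex graph and an integer $\kappa\le n$, distinguish the case that there
is a $\kappa$-clique from the case that any $\kappa$ vertices span at most
$2^{-(\log n)^{1-\delta}}\binom\kappa2$ edges.
\end{theorem}

Let $G_0=(V,E_0)$ and $\kappa\ge2$ be such an input, with $n$ sufficiently large.
Fix an efficiently computable integer $g\ge4$ with
\[
 g^2\le2^{(\log n)^{1-\delta}}\qquad\text{and}\qquad
 \log g=\Omega\bigl((\log n)^{1-\delta}\bigr).
\]
Call $G_0$ \emph{sparse} if any $\kappa$ vertices span at most
$\binom\kappa2/g^2$ edges. To contradict Theorem~\ref{thm:man}, it suffices to
distinguish sparse graphs from graphs with a $\kappa$-clique. We may assume
$|E_0|\ge\binom\kappa2$, since otherwise there is no such clique. We may also
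assume $\kappa\ge g$, since otherwise a sparse graph has no edges.

\begin{lemma}\label{lem:sparse}
If $G_0$ is sparse, then any $s\le\binom\kappa2$ edges have at least $2gs/\kappa$
distinct endpoints.
\end{lemma}

\begin{proof}
Let $u$ be the number of endpoints. If $u\le\kappa$, then $s\le u^2/2$ and
$s\le\kappa^2/(2g^2)$. If $u>\kappa$, averaging over the $\kappa$-subsets of the
endpoints gives $s\le u^2/(2g^2)$, and also $s\le\kappa^2/2$. In both cases the
product of the two bounds is $s^2\le u^2\kappa^2/(4g^2)$.
\end{proof}

The reduction of Theorem~\ref{thm:transfer} inspects the solutions that the
algorithm returns. We now show that even the optimal value is hard to
approximate. Let $\nu=|I|+|J|$.

\begin{theorem}\label{thm:gap}
Assume Almost-ETH and fix $q$ and $0<\eps<1$. No polynomial-time algorithm can,
given a unit instance of \Rob\ and an integer $B$, distinguish $\OPT_q\le B$ from
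$\OPT_q>2^{(\log\nu)^{1-\eps}}B$.
\end{theorem}

\begin{proof}
Take $\delta=\eps/2$ and a prime $p$ with $g\kappa\le p\le2g\kappa$. With $\Phi$
as in Observation~\ref{obs:hash}, define a unit instance by
\[
 I=\Phi,\qquad J=E_0\times\F_p,\qquad\Gamma=\binom\kappa2 .
\]
Region $(e,t)$ is adjacent to $\varphi$ if $\varphi(v)=t$ for some endpoint $v$
of $e$. Since $p\le2n^2$, we have $\nu=n^{O(1)}$.

Suppose that $C$ is a $\kappa$-clique. For $t\in\F_p$, let $S_t$ consist of the
$\Gamma$ regions $(e,t)$ with $e\subseteq C$. A location $\varphi$ lies in
$N(S_t)$ only if $t\in\varphi(C)$, and so for at most $\kappa$ values of $t$.
Every cover $x$ therefore satisfies
\[
 p\,\Gamma\ \le\ \sum_{t\in\F_p}x(N(S_t))\ \le\ \kappa\,x(I).
\]
Thus $\OPT_q\ge g\Gamma/q$.

Suppose that $G_0$ is sparse, and let $S\subseteq J$ with $|S|\le\Gamma$. Let $P$
be the set of pairs $(v,t)$ such that $v\in e$ for some $(e,t)\in S$. Applying
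Lemma~\ref{lem:sparse} for each $t$ separately gives $|P|\ge2g|S|/\kappa$. For
random $\varphi$, the event $\varphi\in N(S)$ is the union of the events
$\varphi(v)=t$ with $(v,t)\in P$. Each of these has probability $1/p$, and any
two occur together with probability at most $1/p^2$. Inclusion--exclusion on
$z=\min\{|P|,p\}$ of them yields
\[
 \frac{|N(S)|}{|\Phi|}\ \ge\ \frac zp-\frac{z^2}{2p^2}\ \ge\ \frac z{2p}
 \ \ge\ \frac{|S|}{2\kappa^2}.
\]
So the constant vector $2\kappa^2/|\Phi|$ is a fractional cover, and
$\LP\le2\kappa^2\le8\Gamma$. Lemma~\ref{lem:round} gives
$\OPT_q\le B:=16\lambda\Gamma$.

The two cases differ by the factor $g/(16q\lambda)$, which exceeds
$2^{(\log\nu)^{1-\eps}}$ for large~$n$.
\end{proof}

The regions in this construction have large degree. If instead every region of a
unit instance has two neighbors and $\Gamma=1$, the problem is \emph{Vertex
Cover} and has a $2$-approximation. For general budgets, this restriction does
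not remove the lower bound for computing solutions.

\begin{theorem}\label{thm:two}
Assume Almost-ETH and fix $q$ and $0<\eps<1$. Then \Rob\ has no polynomial-time
$2^{(\log\nu)^{1-\eps}}$-approximation, even on unit instances in which every
region has exactly two neighbors.
\end{theorem}

\begin{proof}
Suppose that there is one. Take $\delta=\eps/2$, $R=\lceil\log n\rceil$,
$\beta=\lfloor g/(12R)\rfloor$ and $\theta=2\beta\kappa/g$. For large $n$ we have
$\theta\ge1$. Also, by Observation~\ref{obs:basic}(a), we can compute a cover of
size at most $\beta\cdot\OPT_1$ for any such instance with $\nu\le n^2$.

Start with $W=V$ and repeat the following as long as $G_0[W]$ has an edge. Form
the unit instance whose locations are the vertices in $W$ and whose regions are
the edges of $G_0[W]$, each adjacent to its two endpoints. Let
$\Gamma=\min\{\binom\kappa2,|J|\}$, and compute a cover $x$ as above. If
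$x(W)>\theta|W|/2$, stop and answer ``clique''. Otherwise remove from $W$ all
vertices $v$ with $x_v<\theta$. Once no edge remains, answer ``sparse''. Each
removal step at least halves $W$, so there are at most $R$ such steps.

If $G_0$ is sparse, the constant vector $\lceil\kappa/(2g)\rceil\le\kappa/g$ is a
cover by Lemma~\ref{lem:sparse}. Hence $x(W)\le\beta|W|\kappa/g=\theta|W|/2$ in
every iteration, and the answer is correct.

Now let $C$ be a $\kappa$-clique, and suppose that a step removes $u\ge1$ of its
vertices. The $\binom u2\le\Gamma$ edges between them are regions, so
$\binom u2\le u\theta$. This gives $u\le2\theta+1\le3\theta$. In total, at most
$3\theta R\le\kappa/2$ vertices of $C$ are removed. So $W$ always contains an
edge of $C$, and the answer is ``clique''. This contradicts
Theorem~\ref{thm:man}.
\end{proof}

\section{Approximating the Robust Min-$q$-Multiset Multicover}\label{sec:alg}

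Like the exact methods of~\cite{KSS}, our algorithm generates constraints, but it
solves the separation problem only approximately. Approximate separation was used
for robust covering in~\cite{FJMM}. We also round before we separate, following
the round-or-cut method of Carr et al.~\cite{CFLP}.

Assume throughout this section that M$k$U has a polynomial-time
$\alpha(m)$-approximation, and write $\alpha=\alpha(m)$. If it is randomized, we
repeat every call and keep the best solution. With high probability all calls
then succeed, and we argue on this event. We first extend the approximation to
weighted elements.

\begin{lemma}\label{lem:weighted}
Given $X\in\Z_{\ge0}^I$, $J'\subseteq J$ and $1\le s\le|J'|$, one can find in
polynomial time an $s$-element set $S\subseteq J'$ that minimizes $X(N(S))$ up to
a factor $2\alpha$.
\end{lemma}

\begin{proof}
If $s$ regions $j\in J'$ have $X(N(j))=0$, we take them. Otherwise let $S^*$ be
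optimal, and let $\theta>0$ be the largest entry of $X$ on $N(S^*)$. We try all
of the at most $|I|$ possible values of $\theta$ and keep the best result.

Discard the regions that have a neighbor $i$ with $X_i>\theta$. Replace each
location $i$ with $X_i\le\theta$ by $\lceil|I|X_i/\theta\rceil\le|I|$ copies. The
neighborhoods of the remaining regions form an M$k$U instance with $k=s$. The
size $c(S)$ of the union belonging to $S$ satisfies
\[
 \frac{|I|}{\theta}X(N(S))\ \le\ c(S)\ \le\ \frac{|I|}{\theta}X(N(S))+|I| .
\]
As $X(N(S^*))\ge\theta$, the inequality $c(S)\le\alpha\,c(S^*)$ implies
$X(N(S))\le2\alpha X(N(S^*))$.
\end{proof}

Put $L=\lceil\log m\rceil+1$ and $\rho=8\alpha L$.

\begin{lemma}\label{lem:sep}
Let $a_j=0$ and $b_j\ge1$ for all $j$. Given $X\in\Z^I_{\ge0}$, one can in
polynomial time either find a set $S$ with $1\le|S|\le\Gamma$ and
$X(N(S))<\td_S$, or conclude that $\rho X$ is a cover.
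\end{lemma}

\begin{proof}
Partition $J$ into the classes $J_h=\{j:2^h\le b_j<2^{h+1}\}$. For each nonempty
class and each $1\le s\le\min\{|J_h|,\Gamma\}$, compute an $s$-element set
$S_{h,s}\subseteq J_h$ by Lemma~\ref{lem:weighted}. If one of these sets violates
its constraint, we return it. Otherwise every $S'\subseteq J_h$ with
$1\le|S'|=s\le\Gamma$ satisfies
\begin{equation}\label{eq:class}
 2\alpha\,X(N(S'))\ \ge\ X(N(S_{h,s}))\ \ge\ \min\{2^hs,\Gamma\}
 \ \ge\ \td_{S'}/2 .
\end{equation}

Now let $S\subseteq J$ with $1\le|S|\le\Gamma$, and let $h^*$ be the largest index
of a class that meets $S$. A region in a class with $h\le h^*-L$ has
$b_j<2^{h^*}/m$. Together these regions contribute less than
$2^{h^*}\le b(S\cap J_{h^*})$ to $b(S)$. So the $L$ classes with
$h^*-L<h\le h^*$ contribute at least half of $b(S)$. For one of them,
$S'=S\cap J_h$ has $b(S')\ge b(S)/(2L)$ and thus $\td_{S'}\ge\td_S/(2L)$.
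From~\eqref{eq:class} we get $\rho X(N(S))\ge\rho X(N(S'))\ge\td_S$. By
Observation~\ref{obs:basic}(b), $\rho X$ is a cover.
\end{proof}

\begin{theorem}\label{thm:alg}
If M$k$U has a polynomial-time $\alpha(m)$-approximation, then a randomized
polynomial-time algorithm computes, with high probability, a feasible solution of
\Rob\ of size at most
\[
 q(1+2\lambda\rho)\cdot\OPT_q=O(\alpha(m)\log^2m)\cdot\OPT_q .
\]
\end{theorem}

\begin{proof}
First suppose that $\Gamma\ge1$ and that $a_j=0$ and $b_j\ge1$ for all $j$. For
an integer $0\le B\le b(J)$, let $P_B$ be the polytope of fractional covers of
size at most $B$. We show how to either prove $P_B=\emptyset$ or find a cover of
size at most $2\lambda\rho B$.

The inequalities defining $P_B$ have polynomial encoding length. Given a
separation oracle, the ellipsoid method therefore finds a point of $P_B$ or
proves it empty in oracle-polynomial time~\cite[Chapter~6]{GLS}. We answer a query
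$x$ as follows. If $x\ge0$ or $x(I)\le B$ fails, we return a violated inequality
of this kind. Otherwise we repeat the following trial.
\begin{enumerate}
\item Draw $X$ as in Lemma~\ref{lem:round}. If $X(I)>2\lambda B$, start a new
trial.
\item Apply Lemma~\ref{lem:sep} to $X$. If it concludes that $\rho X$ is a cover,
output $\rho X$ and terminate the ellipsoid method.
\item Otherwise it returns a set $S$. If $x(N(S))<\td_S$, answer the query with
the constraint of $S$. If not, start a new trial.
\end{enumerate}
If (i) and (ii) of Lemma~\ref{lem:round} hold, no new trial is started. This has
probability at least $1/4$. So polynomially many trials per query suffice, except
with exponentially small probability.

Every answer is an inequality that is valid for $P_B$ and violated by the query.
Hence a verdict $P_B=\emptyset$ is correct. If the method ends with a point of
$P_B$, we treat this point as one more query, whose trials can only end in
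Step~2. Any cover produced in Step~2 has size at most $2\lambda\rho B$.

The polytope $P_0$ is empty, and serving every region separately gives a cover of
size $b(J)$. Bisection between these values therefore yields an integer $B$ with
$P_{B-1}=\emptyset$, together with a cover of size at most
$2\lambda\rho B\le2\lambda\rho\cdot\OPT_1$.

For a general instance, put $w=b-a$ and $\Delta=\Gamma-a(J)$. Then
\[
 \td_S=a(S)+\min\{w(S),\Delta\}.
\]
For each $j$, we place $a_j$ suppliers at a neighbor of $j$. This covers the first
summand with $a(J)\le\Gamma\le\OPT_1$ suppliers. If $\Delta=0$, we are done.
Otherwise the second summand is the right-hand side of the instance with regions
$\{j:w_j\ge1\}$, lower bounds $0$, upper bounds $w_j$ and budget $\Delta$. Every
cover of the original instance covers this one. So the first part of the proof
covers it with at most $2\lambda\rho\cdot\OPT_1$ suppliers. The sum of the two
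vectors is a cover of size at most $(1+2\lambda\rho)\OPT_1$, and
Observation~\ref{obs:basic}(a) completes the proof.
\end{proof}

For every $\eps>0$, M$k$U has a polynomial-time $O(m^{1/4+\eps})$-approximation
\cite[Theorem~1.6]{CDM}. Using it with $\eps/2$ in Theorem~\ref{thm:alg} gives the
counterpart of Corollary~\ref{cor:quarter}.

\begin{corollary}
For every fixed $q$ and $\eps>0$, \Rob\ has a randomized polynomial-time
$O(m^{1/4+\eps})$-approximation.
\end{corollary}

\begin{remark}
With an NP oracle, the task of Lemma~\ref{lem:sep} can be solved exactly, that
is, with $\rho=1$. The same algorithm then has ratio $O(\log m)$. So all but a
logarithmic factor of the loss comes from the separation problem.
\end{remark}

\section{Conclusion}

We have strengthened the hardness theorem of~\cite{KSS} to conditional
inapproximability bounds and matched the largest of them by an algorithm. Under
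the Hypergraph Dense versus Random conjecture, the approximation exponent of
\Rob\ in the number of regions is $1/4$ for every fixed $q$. Under Almost-ETH, no
polylogarithmic ratio is possible, even for unit instances with two locations per
region. Without any assumption, the best randomized ratio lies, up to
polylogarithmic factors, between the best ratios for estimating and for solving
Minimum $k$-Union. It remains open whether the rounding step can be made
deterministic, and what the exponent is when every region has two neighbors.

\end{document}
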